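# Continuously Tracking the Best Surviving Items in Data Streams with Unannounced Random Deletions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a probabilistic-decaying stream, the chance that an item is still active falls with its age. Earlier work on this model selects $k$ items of large *expected* utility. We ask for the best $k$ items among those that *actually survive*, when an item's lifetime is revealed only by its deletion. We assume that arrivals are fixed in advance, that lifetimes are independent with known distributions, and that a deletion repeats the item's record, as in turnstile streams. For item-specific exponential decays and a monotone submodular utility with nonzero singleton values in $[1,\Delta]$, we give a one-pass algorithm that, with high probability, is $(1/2-\epsilon)$-approximate at every time step. On $n$ items and $n$ steps it uses $O(k\epsilon^{-3}\log^4 n\log(2k\Delta))$ words, however many items are deleted. The ratio $1/2$ cannot be beaten in small memory even without deletions.**

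**The result follows from a general theorem for the same streams. Every deterministic insertion-only algorithm that changes its state at most $K$ times can be simulated on the survivors with $K\cdot\mathrm{poly}(\log n,1/\epsilon)$ additional words: we produce several of its runs, and each survivor is missing from at most an $\epsilon$ fraction of them. This also gives a $(1/2-\epsilon)$-approximate maximum matching in memory nearly linear in the number of vertices, whereas worst-case deletions require quadratic memory.**

## I. Introduction

A standard way to summarize a data stream is to keep $k$ *core items* that maximize a monotone submodular utility, such as the number of topics covered. If items never leave, the problem is well understood. A threshold rule attains ratio $1/2-\epsilon$ in memory nearly linear in $k$ [2], and no small-memory algorithm beats $1/2$ [3]. In many streams, however, items do leave: offers are sold, posts are withdrawn, and sensors fail.

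Zhao, Wang, Tao, Zhang and Lui [1] introduced *probabilistic-decaying streams*, in which each item is active with a known probability that decreases with its age. For exponential decays, they track $k$ items of large expected utility. They obtain ratio $1/2-\epsilon$ with memory proportional to the maximum lifetime, and $1/4-\epsilon$ without that dependence.

When the decay describes real departures, a user wants a summary of the items that are still there. This benchmark can be far higher. Suppose that $n$ unit-value items each survive with probability $k/n$. Any $k$ items chosen beforehand have expected utility $k^2/n$, while the best $k$ survivors have expected utility $\Omega(k)$.

Existing methods for this benchmark either need to know lifetimes on arrival or need memory that grows with the stream (Table I). For worst-case deletions there are also strong lower bounds [11,12]. This leaves a basic question: *is it enough to know the distribution of each lifetime?*

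**Table I. Maximizing a monotone submodular utility over the live items.** $\tilde O$ hides logarithmic factors and powers of $1/\epsilon$.

| Method | Deletions | Ratio | Memory |
|---|---|---|---|
| Sliding windows [4] | known, in arrival order | $1/3-\epsilon$ | $\tilde O(k)$ |
| Inhomogeneous decays [5] | known on arrival | $1/3-\epsilon$ | all live items |
| Deletion-robust [8] | at most $D$, unannounced | $1/2-\epsilon$ | $\tilde O(k+D)$ |
| Fully dynamic [9,10] | any number, unannounced | $1/2-\epsilon$ | all live items |
| This paper | any number, unannounced, independent with known exponential rates | $1/2-\epsilon$ | $\tilde O(k)$ |

We show that it is enough. An algorithm cannot store the future survivors, because it cannot tell them from the items that will die. Our algorithm instead *watches* a set that may be much larger than its memory. It holds the live watched items in an algebraic sketch, which becomes decodable once few of them remain.

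The watched set needs three properties. It must have a short description, so that we can recognize its members when they are deleted. It must have few survivors. Those survivors must contain a good solution. We obtain all three from a *chain* of Monte-Carlo samples of the stream, in which each sample sets the sampling rates of the later ones.

Our contributions are as follows.

- We give an algorithm, Chain, that simulates any deterministic insertion-only algorithm with few state changes on the survivors at one prescribed time. The decaying functions may be arbitrary. (Sections III–V)
- We extend it to Chain+, which serves all times at once when the decays are *gradual*. For item-specific exponential decays and their mixtures, the overhead is $O(\log^2 n)$. (Section VI)
- For gradual decays, we derive the optimal ratio $1/2-\epsilon$ for core items, $1/4-\epsilon$ under a matroid constraint, and $1/2-\epsilon$ for maximum matching. (Section VII)

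## II. Preliminaries

### A. Notations

**Data Stream.** At most $n$ items arrive during time steps $0,\dots,n-1$, where $n=2^\lambda\ge2$ is known. Several items may arrive in one step. Each item $e$ has a *record* consisting of a serial number in $\{0,\dots,n-1\}$ that gives its place in the arrival order, its timestamp $t_e$, a description of its decaying function $h_e$, and its content. Let $\mathcal D_t$ be the set of items that have arrived by time $t$.

**Utility Function.** The utility $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $\delta(e|S)=f(S\cup\{e\})-f(S)$. An oracle evaluates $f$ on records of items that have arrived, including stored records of items that have since died. We assume that $f(\{e\})\in\{0\}\cup[1,\Delta]$ for a known $\Delta$.

**Computation.** A word holds a record, a utility value, or $O(\log n)$ bits. We assume that $h_e(x)$ can be evaluated from the record and that coins of computed bias can be tossed. Throughout, $0<\epsilon<1$.

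### B. Streams with Unannounced Decays

The sequence of arrivals is fixed in advance. Each item has a hidden lifetime $l_e$ with $\Pr(l_e>x)=h_e(x)$, where $h_e:\mathbb Z_{\ge0}\to[0,1]$ is non-increasing. Lifetimes are independent. At time $t_e+l_e$ the stream delivers a *deletion notice* that repeats the record of $e$. The *survivors* at time $t$ are

$$R_t=\{e\in\mathcal D_t: l_e>t-t_e\}.$$

Thus $R_t$ contains each $e\in\mathcal D_t$ independently with probability $p(e,t)=h_e(t-t_e)$. It is one realization of the stream model of [1].

**Definition 1 (Gradual Decay).** *For a positive integer $\kappa$, a decaying function $h$ is $\kappa$-gradual if*

$$h(x)\le 2h(y)+1/n\qquad\text{whenever } x\le y\le(1+1/\kappa)x .$$

Every exponential function $h(x)=\rho^x$ with $\rho\in[0,1]$ is $\lambda$-gradual. Indeed, if $h(x)>1/n$, then $h(y)\ge h(x)^{1+1/\lambda}\ge h(x)/2$. The condition is preserved by averaging, so all mixtures of exponentials are $\lambda$-gradual too. These include the power laws $(1+x/s)^{-a}$ for $a,s>0$.

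### C. Tracking Surviving Core Items

**Problem 1 (Surviving Core Items Tracking, SCIT).** *Process the arrivals and deletion notices in one pass. At the end of any step $t$, return at most $k$ items of $R_t$ whose utility approximates $\max\{f(S):S\subseteq R_t,\ |S|\le k\}$.*

### D. Limitation of Storing Items

Deletion-robust summaries use a notice only to erase an item that they have stored, and a serial number suffices for that purpose. No such method can solve SCIT in small memory.

**Proposition 1.** *Suppose that notices contain only serial numbers, and let $\Delta>1$. An algorithm that attains a ratio greater than $1/\Delta$ at time $1$ with probability at least $0.9$ needs $\Omega(n)$ bits. This holds even for $k=1$, an additive utility, and exponential decays.*

*Proof.* Let $r=n-1$ and let $y\in\{0,1\}^r$ be uniform. At time $0$, insert $r$ items with $h(x)=r^{-x}$, where the record of the $j$-th item contains its value $\Delta y_j$. Also insert a reference item of value $1$ that never dies.

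With probability $(1-1/r)^{r-1}>0.36$, exactly one of the first $r$ items survives to time $1$. Condition on this event. The survivor's index $j$ is uniform, and the notices depend only on $j$. A correct answer is item $j$ if $y_j=1$ and the reference item if $y_j=0$.

Hence the memory after time $0$, together with $j$, predicts $y_j$ with error below $0.28$. By Fano's inequality, this memory has at least $(1-H(0.28))r$ bits, where $H$ is the binary entropy. ∎

## III. A Framework of Lazy Algorithms

Our method applies to insertion-only algorithms that ignore most of their input.

**Definition 2 (Lazy Algorithm).** *A deterministic algorithm $\mathcal A$ is $K$-lazy if it has the following form. Its state is a list $\sigma$ of items, called its log, which is initially empty. On receiving $e$, it evaluates a test $\mathrm{keep}(\sigma,e)\in\{0,1\}$ and appends $e$ if the result is $1$. On every sequence of distinct items, in any order, the log has length at most $K$.*

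Any deterministic algorithm whose memory changes on at most $K$ inputs has this form: log those inputs, and recompute the memory from the log when needed. Our general memory bounds exclude the scratch space for one test, which is $O(K)$ words in all our applications.

**Example 1 (Thresholding [2]).** Let

$$\Theta=\{(1+\epsilon)^j/(2k): j\in\mathbb Z,\ 0\le j\le\log_{1+\epsilon}(k\Delta)\}.$$

For each $\theta\in\Theta$, maintain a set $S_\theta$ that takes $e$ if $|S_\theta|<k$ and $\delta(e|S_\theta)\ge\theta$. Log an item if some set takes it, and output the best set. This algorithm is $k|\Theta|$-lazy.

If the optimum $v$ is positive, then $v\in[1,k\Delta]$, so some $\theta$ satisfies $v/(1+\epsilon)\le2k\theta\le v$. If $S_\theta$ is full, then $f(S_\theta)\ge k\theta$. Otherwise submodularity gives $v\le f(S_\theta)+k\theta$. The ratio is therefore at least $1/(2+2\epsilon)$.

We will reproduce the behavior of $\mathcal A$ on the survivors in the following sense.

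**Definition 3 ($\epsilon$-Simulation).** *Logs $\tau_1,\dots,\tau_m$ form an $\epsilon$-simulation of $\mathcal A$ on a set $R$ if there are sets $B_1,\dots,B_m\subseteq R$ such that*

1. *$\tau_i$ is the log of $\mathcal A$ on some ordering of $R\setminus B_i$, and*
2. *each item belongs to at most $\epsilon m$ of the sets $B_i$.*

The second condition holds for every item, so it protects an optimal solution even if that solution is a tiny part of $R$.

Let $\mathcal I$ be a family of feasible sets that is closed under taking subsets, and put $\mathrm{OPT}(R)=\max\{f(S):S\subseteq R,\ S\in\mathcal I\}$. Call $\mathcal A$ *$\alpha$-approximate* if, on every ordering of every set $R$, it outputs a feasible subset of its log with utility at least $\alpha\,\mathrm{OPT}(R)$.

**Lemma 1.** *If $\mathcal A$ is $\alpha$-approximate, then the best output among the logs of an $\epsilon$-simulation on $R$ has utility at least $(1-\epsilon)\alpha\,\mathrm{OPT}(R)$.*

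*Proof.* Let $O=\{o_1,\dots,o_r\}$ be optimal in $R$, and let $a_j=\delta(o_j|\{o_1,\dots,o_{j-1}\})\ge0$. By submodularity,

$$\mathrm{OPT}(R\setminus B_i)\ge f(O\setminus B_i)\ge\sum_{j:\,o_j\notin B_i}a_j .$$

The average of the right side over $i$ is at least $(1-\epsilon)\sum_j a_j=(1-\epsilon)f(O)$. ∎

## IV. Maintaining Survivors in a Sketch

We need two standard tools. The first is a form of the characteristic-polynomial sketch used in set reconciliation [18].

**Lemma 2.** *A set $P$ of records can be maintained under insertions and deletions in $O(d)$ words, so that $P$ can be recovered in polynomial time whenever $|P|\le d$. The set may be arbitrarily large at other times.*

*Proof.* Encode records as distinct nonzero elements $z_e$ of a field of characteristic two whose elements occupy $O(1)$ words. Store $|P|$ and

$$\prod_{e\in P}(1-z_eX)\bmod X^{d+1}.$$

Each factor is invertible modulo $X^{d+1}$, so an insertion is a multiplication and a deletion is a division. Either takes $O(d)$ field operations. When $|P|\le d$, the stored polynomial is the whole product, and its roots determine $P$. ∎

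We will subsample items with a hash function, so that each decision can be repeated at deletion time. The second tool shows that bounded independence suffices when the sample is small. It uses truncated inclusion–exclusion, as in [19].

**Lemma 3.** *Let $P$ be a random subset of a finite set. Suppose its membership indicators are $d$-wise independent and $\mathbb E|P|\le d/12$. Let $P^*$ have the same marginals and fully independent indicators. Then $\Pr(|P|>d)\le2^{-d}$, and the total variation distance between $P$ and $P^*$ is at most $2^{-d}$.*

*Proof.* For $|A|\le j\le d$, let

$$s_j(A)=\sum_{B\supseteq A,\ |B|=j}\Pr(B\subseteq P).$$

These numbers are the same for $P^*$. By the Bonferroni inequalities, both $\Pr(P=A)$ and $\Pr(P^*=A)$ lie between the partial sums of $\sum_{j\ge|A|}(-1)^{j-|A|}s_j(A)$ that end at $d-1$ and at $d$. The two probabilities therefore differ by at most $s_d(A)$. Summing over $|A|\le d$ gives $2^ds_d(\emptyset)$.

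Under either distribution, sets of size greater than $d$ have total probability at most $s_d(\emptyset)$. Both quantities in the lemma are thus at most

$$2^ds_d(\emptyset)\le \frac{(2\,\mathbb E|P|)^d}{d!}\le\Big(\frac{6\,\mathbb E|P|}{d}\Big)^d\le2^{-d}.\qquad∎$$

## V. A Basic Streaming Algorithm

In this section the query time $t$ is fixed, and the decaying functions are arbitrary. Write $p_e=p(e,t)$. Updates will use only estimates $q_e$, which are fixed in advance, are computable from the records, and satisfy

$$0\le q_e\le p_e\le\Gamma q_e+1/n \tag{1}$$

for an integer $\Gamma\ge1$. If $t$ is known, we may take $q_e=p_e$ and $\Gamma=1$. Section VI uses the extra freedom.

### A. Basic Idea

We run $m$ copies of $\mathcal A$ on artificial samples of the stream. The copies ignore all deletions, and their only purpose is to decide which items to watch.

An arriving item visits the copies in order, starting with weight $1/n$. Whenever a copy would keep the item, its weight doubles, up to a maximum of $1$. Its current weight sets its sampling rate at the next copy, and its final weight is its probability of being watched. Hence an unwatched item was wanted by fewer than $\lambda$ copies. On the other hand, the total sampling rate cannot grow much, because each copy keeps at most $K$ items.

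At query time we draw new samples from the watched *survivors*, at exactly the same rates, and replay $\mathcal A$ on them. We want to conclude that an item rarely wanted by the copies is rarely wanted by the replays.

The order of the copies is what makes this work. If all copies shared a filter that they had jointly produced, the filter could be fitted to their particular samples, and fresh samples could behave differently. In the chain, a copy never influences its own rates.

### B. The Chain Algorithm

Set

$$m=\lceil12\lambda/\epsilon\rceil,\qquad d=60\,\Gamma m^2K.$$

Let $g$ be a $d$-wise independent uniform hash from serial numbers to $\{0,\dots,n-1\}$. A random polynomial over the field of order $n$ provides one in $O(d)$ words.

Let $\sigma_i$ be the log of copy $i$, and let $\sigma_i^{<e}$ be its prefix of items that arrived before $e$. The procedure is given in Alg. 1.

**Alg. 1: Chain**

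```
State: empty logs σ_1, …, σ_m; an empty sketch of capacity d; the hash g

Procedure Weigh(e)
    w_1(e) ← 1/n
    for i = 1, …, m do
        x_i(e) ← q_e · w_i(e) / m
        V_i(e) ← keep(σ_i^{<e}, e)
        w_{i+1}(e) ← min{1, 2^{V_i(e)} · w_i(e)}
    w(e) ← w_{m+1}(e)
    e is watched iff g(e) < n · w(e)

On the arrival of e
    Weigh(e)
    for i = 1, …, m do
        offer e to copy i with probability x_i(e), using a fresh coin
        if e is offered and V_i(e) = 1 then append e to σ_i
    if e is watched then insert e into the sketch

On a deletion notice for e
    Weigh(e)
    if e is watched then delete e from the sketch

On the query
    recover the set P from the sketch (fail if |P| > d)
    draw Z_1, …, Z_m ⊆ P by the replay rule
    for i = 1, …, m do
        τ_i ← log of A on Z_i in arrival order, followed by P \ Z_i
    return τ_1, …, τ_m
```

The logs only grow, so $\sigma_i^{<e}$ never changes after $e$ arrives. Thus Weigh$(e)$ gives the same result whenever it is called, and its results need not be stored. In particular, the sketch always represents exactly the live watched items.

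**Replay Rule.** Let $\pi_e=p_ew(e)$. Independently for each $e\in P$, choose a *first index* $j\in\{1,\dots,m\}$ with probability

$$\frac{x_j(e)}{\pi_e}\prod_{i<j}\big(1-x_i(e)\big), \tag{2}$$

and choose no index with the remaining probability. This is well defined because $\sum_jx_j(e)\le q_ew(e)\le\pi_e$.

If $j$ is chosen, put $e$ in $Z_j$, and put it in each later $Z_i$ independently with probability $x_i(e)$. If no index is chosen, put $e$ in none of the sets. The sets $Z_i$ can be generated one at a time, using $O(1)$ words per item of $P$.

### C. Theoretical Analysis

Let $Y_i\subseteq\mathcal D_t$ be the set of items offered to copy $i$, and let $Y=(Y_1,\dots,Y_m)$. The tuple $Y$ determines all the numbers computed by Weigh. Moreover, $Y$, the hash $g$, and the lifetimes are mutually independent. Consequently, given $Y$, the indicators of $e\in P$ are $d$-wise independent with probabilities $\pi_e$.

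We first show that few watched items survive.

**Lemma 4.** *With probability at least $1-n^{-12}$, we have $\sum_{e\in\mathcal D_t}\pi_e\le d/12$.*

*Proof.* Consider the coins in the order in which they are tossed. Just before the coin for the pair $(e,i)$, the number $a=x_i(e)V_i(e)$ is determined. It is the conditional probability that this coin extends a log. If $\xi$ indicates that event, then the conditional expectation of $2^{-\xi}$ is $1-a/2\le\exp(-a/2)$.

Let $\Lambda=\sum_{e,i}x_i(e)V_i(e)$, and let $L$ be the final total length of the logs. Iterating the last inequality gives

$$\mathbb E\big[2^{-L}\exp(\Lambda/2)\big]\le1.$$

Laziness gives $L\le mK$. By Markov's inequality,

$$\Pr(\Lambda>4mK)\le2^{mK}\exp(-2mK)\le 2^{-mK}\le n^{-12}.$$

Now suppose that $\Lambda\le4mK$. Since $w_{i+1}(e)-w_i(e)\le w_i(e)V_i(e)$,

$$q_ew(e)\le\frac1n+m\sum_i x_i(e)V_i(e).$$

Sum over the at most $n$ items and apply (1):

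$$\sum_e\pi_e\le1+\Gamma(1+m\Lambda)\le5\Gamma m^2K=d/12.\qquad∎$$

Next we compare the replays with the copies. For every $e\in\mathcal D_t$, let $V_i'(e)$ indicate whether $\mathcal A$ would keep $e$ after processing, in arrival order, the items of $Z_i$ that arrived before $e$. Thus $V_i'(e)$ is the same function of $Z_i$ as $V_i(e)$ is of $Y_i$. Let $\mathcal E$ be the event that some $e\in\mathcal D_t$ satisfies

$$\sum_iV_i(e)<\lambda\qquad\text{and}\qquad\sum_iV'_i(e)>\epsilon m. \tag{3}$$

Define an *ideal experiment* as follows. Generate $Y$ as in the algorithm. Form a set $P^*$ by including each item independently with probability $\pi_e$, and apply the replay rule to $P^*$.

**Lemma 5.** *In the ideal experiment, $\Pr(\mathcal E)\le n^{-5}$.*

*Proof.* The rates $x_i(\cdot)$ are functions of $Y_1,\dots,Y_{i-1}$ alone. Let $\mu_i(\,\cdot\mid Y_{<i})$ be the product distribution on subsets of $\mathcal D_t$ with these rates.

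Realize the offering coins by independent uniform variables $U_{e,i}\in[0,1]$, with $e\in Y_i$ exactly when $U_{e,i}<x_i(e)$. The sets $Y_{<i}$ depend only on the variables $U_{\cdot,j}$ with $j<i$. Hence, although the copies run concurrently, $Y_i$ has conditional distribution $\mu_i(\,\cdot\mid Y_{<i})$.

Now fix $Y$. Multiplying (2) by $\Pr(e\in P^*\mid Y)=\pi_e$ shows that the first set containing $e$ is $Z_j$ with probability $x_j(e)\prod_{i<j}(1-x_i(e))$. This is the distribution of the first success in independent trials with probabilities $x_1(e),\dots,x_m(e)$. The later trials are independent by construction, and so are different items. Thus, given $Y$, the sets $Z_i$ are independent with distributions $\mu_i(\,\cdot\mid Y_{<i})$.

The joint probability of $(Y,Z)$ is therefore

$$\prod_{i=1}^m\mu_i(Y_i\mid Y_{<i})\,\mu_i(Z_i\mid Y_{<i}).$$

It follows that, given $(Y_{<i},Z_{<i})$, the sets $Y_i$ and $Z_i$ are independent and identically distributed. For a fixed item $e$, the bits $V_i(e)$ and $V_i'(e)$ are then independent with a common mean $r$. Hence

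$$\mathbb E\Big[(3/2)^{V_i'(e)}(1/2)^{V_i(e)}\ \Big|\ Y_{<i},Z_{<i}\Big]=(1+r/2)(1-r/2)\le1 .$$

The product of these factors over $i$ has expectation at most $1$. If $e$ satisfies (3), the product is at least $(3/2)^{12\lambda}2^{-\lambda}\ge n^6$, since $(3/2)^{12}>2^7$. Markov's inequality and a union bound over the items finish the proof. ∎

**Theorem 1.** *Let $\mathcal A$ be $K$-lazy. Fix a time $t$, arbitrary decaying functions, and estimates satisfying (1). With probability at least $1-n^{-2}$, Chain returns an $\epsilon$-simulation of $\mathcal A$ on $R_t$. It uses $O(\Gamma K\epsilon^{-2}\log^2n)$ words, $m$ tests per arrival or deletion, and $O(md)$ tests for the query.*

*Proof.* For the analysis, apply the replay rule to $P$ even when $|P|>d$. For every $Y$ that satisfies the bound of Lemma 4, Lemma 3 applies to $P$ and $P^*$. The event $\mathcal E$ depends only on $Y$, the set to which the replay rule is applied, and the replay coins. By Lemmas 3–5,

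$$\Pr\big(|P|>d\ \text{ or }\ \mathcal E\big)\le n^{-12}+2\cdot2^{-d}+n^{-5}\le n^{-2}.$$

Suppose that neither event occurs, and define

$$B_i=\{e\in R_t\setminus P: V_i'(e)=1\}.$$

An item $e\in R_t\setminus P$ is not watched, so $w(e)<1$ and hence $\sum_iV_i(e)<\lambda$. Since $\mathcal E$ does not occur, $e$ lies in at most $\epsilon m$ of the sets $B_i$. Items of $P$ lie in none.

Order $R_t\setminus B_i$ as follows. First list $Z_i\cup\big(R_t\setminus(P\cup B_i)\big)$ in arrival order. Then list $P\setminus Z_i$ in the order used by the query.

By induction along the first part, the log before each item $e$ equals the log obtained from the earlier items of $Z_i$ alone. Indeed, every item of this part outside $Z_i$ has $V'_i(e)=0$ and leaves the log unchanged. The final log is therefore $\tau_i$, as Definition 3 requires.

The logs take $O(mK)$ words. The hash, the sketch, and the query take $O(d)$ words. Each call to Weigh makes $m$ tests, and each of the $m$ replays processes at most $d$ items. ∎

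**Remark.** The exact probabilities $p_e$ are used only in the replay rule. If only the estimates $q_e$ are known, the algorithm can return $P$. Performing the replays in the analysis shows that, with probability at least $1-n^{-2}$, this set of at most $d$ survivors contains all the logs of an $\epsilon$-simulation. If $\mathcal A$ is $\alpha$-approximate, then $\mathrm{OPT}(P)\ge(1-\epsilon)\alpha\,\mathrm{OPT}(R_t)$.

## VI. A Streaming Algorithm for All Query Times

### A. Basic Idea

One Chain instance per future time would be too expensive. Theorem 1, however, tolerates a constant-factor error in the estimates $q_e$ with no loss of accuracy. Under gradual decay, a whole interval of distant query times can therefore share one instance. As the interval approaches, we split it and clone its instance.

### B. Updating the Cells

Assume that every $h_e$ is $\kappa$-gradual. Call a dyadic interval $[a,b]\subseteq\{0,\dots,n-1\}$ *admissible at time $s$* if

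$$\kappa(b-a)\le a-s.$$

The *cells* at time $s$ are the maximal admissible intervals.

**Lemma 6.** *The cells at time $s$ partition $\{s,\dots,n-1\}$, and there are at most $(2\kappa+1)\lambda$ of them. Every cell at time $s+1$ is contained in a cell at time $s$.*

*Proof.* Admissible intervals start at $s$ or later, and every singleton $\{t\}$ with $t\ge s$ is admissible. Dyadic intervals are nested or disjoint, so the cells form a partition. An interval admissible at time $s+1$ is admissible at time $s$, which gives the last claim.

The full range is never admissible. Consider a cell $[a,b]$ of length $2^j$, where $j<\lambda$. Its dyadic parent $[a',b']$ is not admissible, so $a'-s<\kappa2^{j+1}$. Since $a\le a'+2^j$, we have

$$s\le a<s+(2\kappa+1)2^j.$$

As $a$ is a multiple of $2^j$, there are at most $2\kappa+1$ choices for each $j$. ∎

**Alg. 2: Chain+**

```
create an empty Chain instance with Γ = 2 for each cell at time 0
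for s = 0, …, n−1 do
    if s > 0 then
        give each cell at time s a clone of the instance of the cell
        at time s−1 that contains it, and discard the old instances
    foreach arrival e in step s, and each cell [a,b], do
        pass e to the cell's instance with q_e = h_e(b − s)
    foreach deletion notice in step s do
        pass it to every instance
    on a query, answer from the instance of the cell {s}
```

### C. Theoretical Analysis

**Theorem 2.** *Let $\mathcal A$ be $K$-lazy and let all decaying functions be $\kappa$-gradual. With probability at least $1-1/n$, Chain+ returns an $\epsilon$-simulation of $\mathcal A$ on $R_t$ at every time $t$. It uses*

- *$O(\kappa K\epsilon^{-2}\log^3n)$ words,*
- *$O(\kappa\epsilon^{-1}\log^2n)$ tests per arrival or deletion, and*
- *$O(K\epsilon^{-3}\log^3n)$ tests per query.*

*Proof.* Fix $t$, and follow the instance of the cell containing $t$ through all the clonings. The cells do not depend on any randomness, so this lineage is one execution of Chain. It uses the estimate $q_e=h_e(b-t_e)$, where $[a,b]$ is the cell containing $t$ at time $t_e$. At query time, $q_e$ can be recomputed from $t$ and the record. Deletions need only $w(e)$, which is computed from the logs without $q_e$.

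Put $x=t-t_e$ and $y=b-t_e$. Admissibility gives

$$x\le y\le x+(b-a)\le x+(a-t_e)/\kappa\le(1+1/\kappa)x.$$

By monotonicity and gradualness, $q_e\le p(e,t)\le2q_e+1/n$. Theorem 1 applies with $\Gamma=2$, so the answer at time $t$ fails with probability at most $n^{-2}$. Take a union bound over $t$.

Lemma 6 multiplies the memory and update costs of Theorem 1 by $O(\kappa\log n)$. A query involves only one instance. ∎

## VII. Applications

### A. Core Items

**Theorem 3.** *Consider SCIT in the model of Section II with $\kappa$-gradual decays. There is a one-pass polynomial-time algorithm that, with probability at least $1-1/n$, returns at every time $t$ a set $S_t\subseteq R_t$ with $|S_t|\le k$ and*

$$f(S_t)\ge(1/2-\epsilon)\max_{S\subseteq R_t,\ |S|\le k}f(S).$$

*With $\ell=\log(2k\Delta)$, it uses $O(\kappa k\ell\epsilon^{-3}\log^3n)$ words. It makes $O(\kappa\ell\epsilon^{-2}\log^2n)$ oracle calls per arrival or deletion, and $O(k\ell^2\epsilon^{-5}\log^3n)$ per query. For exponential decays with arbitrary item-specific rates, one can take $\kappa=\log_2n$.*

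*Proof.* Apply Theorem 2 to Example 1, which has $|\Theta|=O(\ell/\epsilon)$ and $K=k|\Theta|$. Lemma 1 gives the ratio

$$\frac{1-\epsilon}{2+2\epsilon}\ge\frac12-\epsilon.$$

Store the sets $S_\theta$ with each log. Their state before the arrival of $e$ is obtained by restricting them to smaller serial numbers. A test therefore costs $O(|\Theta|)$ oracle calls. ∎

**Remark (Optimality).** Feldman et al. [3, Theorems 1.3 and 1.4] show that, for each $\epsilon>0$ and all sufficiently large $k$, ratio $1/2+\epsilon$ on insertion-only streams of length $n$ requires $\Omega(\epsilon n/k^3)$ bits. Their bound applies to algorithms that query the oracle on items that have arrived. Insertion-only streams are the case $h_e\equiv1$, so the constant $1/2$ in Theorem 3 is optimal for memory polynomial in $k$ and $\log n$. For exponential decays and fixed $\epsilon$, the memory is within polylogarithmic factors of the size of the answer.

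### B. Matroids and Matchings

**Theorem 4.** *In the same model, with $\kappa$-gradual decays, each of the following can be maintained at all times with probability at least $1-1/n$.*

1. *A $(1/4-\epsilon)$-approximate maximizer of $f$ among the subsets of $R_t$ that are independent in a rank-$k$ matroid, given by an independence oracle. The memory is $O(\kappa k\epsilon^{-2}\log^3n\log(2k\Delta/\epsilon))$ words.*
2. *A $(1/2-\epsilon)$-approximate maximum matching of the surviving edges, when items are edges of a graph on $N$ vertices. The memory is $O(\kappa N\epsilon^{-2}\log^3n)$ words.*

*Proof.* By Theorem 2 and Lemma 1, it suffices to give suitable lazy algorithms.

For part 2, greedy matching is $\lfloor N/2\rfloor$-lazy and $1/2$-approximate for the utility $f(S)=|S|$.

For part 1, we use the swapping method of [20,21] and include its short analysis. Ignore loops. Maintain the log $U$ and an independent set $S\subseteq U$. Give an arriving item the weight $a(e)=\delta(e|U)$. Its price $c(e)$ is $0$ if $S\cup\{e\}$ is independent. Otherwise the price is the smallest weight of an item of $S$ in the circuit that $e$ creates.

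Keep $e$ if $a(e)\ge\max\{\epsilon/k,\,2c(e)\}$. In that case add $e$ to $S$, and remove the lightest other item of the circuit if there is one.

Each of the at most $k$ positions in $S$ holds a sequence of weights in $[\epsilon/k,\Delta]$ that at least double at each replacement. Hence $K=O(k\log(2k\Delta/\epsilon))$ and $f(U)=a(U)\le2a(S)$. Submodularity gives $f(S)\ge a(S)$.

For each $z>0$, the span of $S_{\ge z}=\{e\in S:a(e)\ge z\}$ never shrinks, because a removed item is lightest in its circuit. An item of price at least $z$ lies in this span when it arrives. So an independent set $O$ has at most $|S_{\ge z}|$ such items, where $S$ is the final set. Integrating over $z$ gives $\sum_{o\in O}c(o)\le a(S)$. Therefore

$$f(O)\le f(U)+\sum_{o\in O\setminus U}a(o)\le2a(S)+2a(S)+\epsilon\le4f(S)+\epsilon.$$

A nonzero optimum is at least $1$, so the algorithm is $(1-\epsilon)/4$-approximate. Lemma 1 then gives $(1-\epsilon)^2/4\ge1/4-\epsilon$. ∎

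**Remark.** With worst-case deletions, a constant-factor approximate matching requires $\Omega(N^2)$ bits in one pass [12]. For exponential decays, fixed $\epsilon$, $n=\mathrm{poly}(N)$, and records of $O(\log N)$ bits, part 2 uses $O(N\log^5N)$ bits. Random deletions with known rates are thus provably easier than worst-case deletions.

## VIII. Related Work

**Decaying Streams.** The probabilistic model and the use of Monte-Carlo stream samples come from [1]. There the samples estimate the objective, whereas here they describe the watched set. Sliding windows [4], inhomogeneous decays [5], and the expiration model [6] reveal each lifetime on arrival. Keeping and cloning instances for future times follows [1,5]. Coarsening time for gradually decaying weights is in the spirit of [23].

**Unannounced Deletions.** Deletion-robust summaries [7,8] grow with the number of deletions. Fully dynamic algorithms [9,10] have low update cost but retain the live items. Assadi and Khanna [11] show that a constant ratio for maximum coverage in semi-streaming memory needs a nearly logarithmic number of passes over unrestricted dynamic streams. To our knowledge, Theorem 3 is the first constant-factor one-pass algorithm for general monotone submodular utilities that handles any number of unannounced random deletions in memory nearly linear in $k$.

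**Stochastic Sparsification.** The closest earlier formulation is that of Dughmi, Kalayci and Patel [13]. They choose a set offline so that its surviving members contain a good solution in expectation, when each item survives with probability $p$. Such a set needs $\Omega(k/p)$ items in general. Our watched set plays the same role, but it is built in one pass and is never stored explicitly. This removes the factor $1/p$ from the memory.

**Techniques.** Doubling the weights of violators is Clarkson's method [14], which has been used in multi-pass streaming, for example in [15]. Filtering by a solution computed on a sample appears in [24]. The observation that rejected items can be added to a run without changing it underlies randomized composable coresets [16,17]. Streaming algorithms with few state changes are studied for other purposes in [22]. Our contribution is to run all the reweighting rounds in a single pass, to use their logs as a description of the watched set, and to replay each round on real survivors with the same conditional distribution.

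## IX. Conclusion

For independent lifetimes with known gradual decays, the best surviving core items can be tracked with the optimal insertion-only ratio. For exponential decays, the memory is nearly linear in $k$. The same method transfers any deterministic insertion-only algorithm with few state changes.

Our guarantees assume arrivals fixed in advance and deletion notices that carry records. Proposition 1 shows that serial numbers alone do not suffice. For abrupt decays, such as sliding windows, we obtain small memory only for a prescribed query time. Arrivals that react to earlier deletions remain an open problem.
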